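# Sharp error bounds for monotone variational inequalities with Hölder-continuous mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst-case exponent in the local natural-residual error bound for variational inequalities whose mapping is monotone on a neighborhood of the feasible set, $\nu$-Hölder-continuous with $\nu<1$, and $\gamma$-strictly monotone with respect to the solution set. Solodov's exponent $1+\gamma-\nu$ is best possible, even for feasible points of a half-plane. For gradients the exact exponent is $\max\{\gamma,(1+\gamma)/(1+\nu)\}$. Our main result is that this smaller exponent remains valid without any symmetry if the data are subanalytic and the solution set is polyhedral, for instance a point. For subanalytic data with an arbitrary solution set we obtain a third, intermediate exponent, and show that it too is exact. Thus the curvature of the solution set affects the worst case, while that of the feasible set does not.

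**Key words.** Variational inequality, error bound, natural residual, Hölder continuity, subanalytic mapping

## 1. Introduction

Let $C\subset\Re^n$ be closed and convex, and let $F$ be continuous and monotone on an open convex set $D\supset C$. The variational inequality VIP$(F,C)$ asks for a point $x$ with $-F(x)\in N_C(x)$, where $N_C$ is the normal cone. Its solution set $S$ is closed and convex. We fix $\bar x\in S$ and a closed ball $\Omega\subset D$ centered at $\bar x$. With $P$ denoting orthogonal projection, put

$$d(x)=\operatorname{dist}(x,S),\qquad R(x)=\|x-P_C[x-F(x)]\| .$$

We are interested in the smallest $\beta$ for which

$$d(x)^\beta\lesssim R(x)\quad\text{for all $x$ near }\bar x .\tag{1}$$

Here and below, $\lesssim$ means inequality up to a constant factor, which may depend on the problem but not on the variable point. Throughout we assume that

$$\|F(x)-F(y)\|\le L\|x-y\|^\nu\quad\forall\,x,y\in\Omega,\qquad \nu\in(0,1].\tag{2}$$

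For $\gamma\ge1$ and $\mu>0$, we consider two regularity conditions:

$$\langle F(x)-F(P_S[x]),x-P_S[x]\rangle\ge\mu\, d(x)^{1+\gamma}\quad\forall\,x\in\Omega,\tag{3}$$

$$\|b\|\ge\mu\, d(z)^\gamma\quad\forall\,z\in C\cap\Omega,\ \ b\in F(z)+N_C(z).\tag{4}$$

The first is $\gamma$-strict monotonicity with respect to $S$. The second is Hölder metric subregularity of $F+N_C$. It follows from (3) on pairing $b$ with $z-P_S[z]$.

For strongly monotone Lipschitz mappings, (1) holds with $\beta=1$ [10]. Luo [9] obtained $\beta=\gamma$ for gradients of $\gamma$-strictly convex functions, at feasible points of a polyhedron. Solodov [12, Theorem 2] allowed asymmetric $F$, general $C$ and infeasible $x$, and obtained $\beta=1+\gamma-\nu$. His proof needs only (3) and Hölder continuity with respect to $S$. Related later results, such as the equivalence of residual bounds and quadratic growth in [6] and the bounds for gap functions in [4,8], concern locally Lipschitz mappings, for which these two exponents coincide.

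We ask what causes the loss of $1-\nu$: the curvature of $C$, the infeasibility of $x$, the asymmetry of $F$, or only the method of proof. The answer under (2) and (3) is as follows.

| Class of problems | Exact exponent in (1) |
|---|---|
| $F$ is a gradient | $\beta_1=\max\left\{\gamma,\ \frac{1+\gamma}{1+\nu}\right\}$ |
| subanalytic data, polyhedral $S$ | $\beta_1$ |
| subanalytic data | $\beta_2=\max\left\{\gamma,\ \min\left\{1+\gamma-\nu,\ \frac{(1+\gamma)(1+\nu)}{1+2\nu}\right\}\right\}$ |
| no further assumption | $\beta_3=1+\gamma-\nu$ |

"Exact" means that the exponent is valid for every problem of the class and no smaller one is. For $\gamma=2$ and $\nu=1/2$, the three values are $2$, $9/4$ and $5/2$.

All the lower bounds hold at feasible points of a box, so neither infeasibility nor the curvature of $C$ matters in the worst case. Asymmetry does matter. With subanalytic data, however, it can raise the exponent above $\beta_1$ only if $S$ is not polyhedral.

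We prove the bounds with $\beta_1$ and $\beta_3$ under the weaker condition (4). For comparison, the usual way to pass from (4) to (1) is to apply (4) at $z=P_C[x-F(x)]$, where some $b$ satisfies $\|b\|\le R(x)+LR(x)^\nu$. This gives $\beta=\gamma/\nu$, which exceeds $\beta_3$ whenever $\nu<1$.

The table also delimits Luo's bound. As quoted in [12, Section 3(c)], it carries no modulus of continuity and is said to extend to asymmetric mappings. Both statements are correct for Lipschitz $F$. If $\nu<1$, the exponent $\gamma$ is guaranteed for gradients exactly when $\gamma\nu\ge1$, and it is never guaranteed for general asymmetric mappings.

Section 2 contains the estimate that replaces symmetry in the subanalytic case. The error bounds are proved in Section 3 and their sharpness in Section 4. Section 5 gives two applications.

## 2. An estimate for the values of the mapping

Write

$$q(x,y)=\langle F(x)-F(y),x-y\rangle\ge0,\qquad s(x)=\|F(x)-F(P_S[x])\| .$$

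To treat two kinds of residual together, fix $\lambda\in\{0,1\}$ and consider pairs $(x,b)$ such that

$$b-F(x)\in N_C(x-\lambda b).\tag{5}$$

For $\lambda=1$ this says that $b=x-P_C[x-F(x)]$. For $\lambda=0$ it says that $b\in F(x)+N_C(x)$. If $(x,b)$ and $(x',b')$ both satisfy (5), the monotonicity of $N_C$ gives

$$q(x,x')\le\langle b-b',G(x)-G(x')\rangle,\qquad G=I+\lambda F,\tag{6}$$

where we have dropped the term $-\lambda\|b-b'\|^2$. Every pair $(y,0)$ with $y\in S$ satisfies (5). Hence $q=0$ on $S\times S$, and

$$q(x,P_S[x])\le R(x)\,(d(x)+s(x)).\tag{7}$$

Solodov's bound results from inserting $s\le Ld^\nu$ into (7). Our aim is a better estimate of $s$.

The first step is that $F$ is almost affine wherever $q$ is small. The identity used in the proof is the one behind the transportation formula of Burachik, Sagastizábal and Svaiter [3].

**Lemma 1.** *Let $w_1,\dots,w_N$ lie in a sufficiently small ball around $\bar x$, let $\alpha_i\ge0$ sum to one, and let $E=\max_{i,j}q(w_i,w_j)$. Then*

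$$\Big\|\sum_i\alpha_iF(w_i)-F\Big(\sum_i\alpha_iw_i\Big)\Big\|\le(L+1)E^{\nu/(1+\nu)} .$$

*In particular, near $\bar x$ the restriction of $F$ to $S$ is affine, and hence Lipschitz.*

*Proof.* Let $\bar w=\sum\alpha_iw_i$ and $\bar F=\sum\alpha_iF(w_i)$. For every $z\in\Omega$,

$$0\le\sum_i\alpha_iq(w_i,z)=\frac12\sum_{i,j}\alpha_i\alpha_jq(w_i,w_j)+\langle\bar F-F(z),\bar w-z\rangle .$$

Take $z=\bar w+\delta\xi$ with $\|\xi\|=1$ and $\delta>0$. By (2),

$$\langle\bar F-F(\bar w),\xi\rangle\le E/(2\delta)+L\delta^\nu .$$

Choose $\delta=E^{1/(1+\nu)}$, which keeps $z$ in $\Omega$ if the ball is small. If $E=0$, let $\delta\to0$. ∎

Along analytic arcs, this control of convex combinations yields control of differences.

**Lemma 2.** *Let $x(t)$ and $y(t)$, $t\ge0$, be arcs issuing from $\bar x$ such that $x(t)$, $y(t)$, $F(x(t))$ and $F(y(t))$ are analytic at $t=0$. Let $E(t)\ge0$. Suppose that for each $\theta\in(0,1)$ and all small $t>0$,*

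$$q(w,w')\lesssim E(t)\quad\forall\,w,w'\in x([\theta t,t])\cup y([\theta t,t]),\tag{8}$$

*with a constant that may depend on $\theta$. Then, for small $t>0$,*

$$\|F(x(t))-F(y(t))\|\lesssim\|x(t)-y(t)\|+E(t)^{\nu/(1+\nu)} .$$

*Proof.* Put $\Delta(t)=x(t)-y(t)$ and $f(t)=F(x(t))-F(y(t))$. We may assume that $f(t)=f_jt^j+O(t^{j+1})$ with $f_j\ne0$, and that $\Delta(t)=O(t^{j+1})$. Otherwise there is nothing to prove.

Fix an integer $N>j/\nu$ and put $\theta_i=i/N$, $i=1,\dots,N$. Solve the Vandermonde system

$$\sum_ic_i\theta_i^{\,j}=1,\qquad\sum_ic_i\theta_i^{\,l}=0\quad(0\le l<N,\ l\ne j).$$

Since $\Delta$ has no term of order $j$,

$$\sum_ic_i\Delta(\theta_it)=O(t^N),\qquad\sum_ic_if(\theta_it)=f_jt^j+O(t^N).\tag{9}$$

Let $c=\sum|c_i|$ and $\alpha_i=|c_i|/c$. Set $(w_i,w_i')=(x(\theta_it),y(\theta_it))$ if $c_i\ge0$, and interchange the two points if $c_i<0$.

By (9), the points $\sum\alpha_iw_i$ and $\sum\alpha_iw_i'$ are $O(t^N)$ apart, so the values of $F$ at them differ by $O(t^{N\nu})$. On the other hand,

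$$\sum_i\alpha_iF(w_i)-\sum_i\alpha_iF(w_i')=f_jt^j/c+O(t^N).$$

Applying Lemma 1 to both families, we obtain $t^j\lesssim E(t)^{\nu/(1+\nu)}+t^{N\nu}$. The last term is $o(t^j)$, and the claim follows. ∎

We say that *the data are subanalytic* if $C$ and the graph of $F|_\Omega$ are subanalytic sets. This includes semialgebraic data. We use three standard facts [2,5]:

- A bounded set defined by a first-order formula from bounded subanalytic sets and semialgebraic sets is subanalytic.
- If a point lies in the closure of a subanalytic set, then an analytic arc starts at that point and lies in the set for $t>0$.
- A bounded subanalytic function of $t\in(0,1)$ extends analytically to $t=0$ after a substitution $t\mapsto t^m$.

The next result requires neither (3) nor (4).

**Theorem 1.** *Suppose that (2) holds and the data are subanalytic. Let $\lambda\in\{0,1\}$. For all pairs $(x,b)$ satisfying (5), with $x$ near $\bar x$ and $\|b\|\le1$,*

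$$s(x)\lesssim d(x)+\|b\|^{\nu/(1+\nu)} .\tag{10}$$

*If $S$ is polyhedral, then*

$$s(x)\lesssim d(x)+\big(\|b\|\,(d(x)+\lambda s(x))\big)^{\nu/(1+\nu)},\tag{11}$$

*and in particular*

$$s(x)\lesssim d(x)+R(x)^\nu .\tag{12}$$

*Proof.* The modulus of continuity of $F|_\Omega$ is subanalytic. It is therefore zero or asymptotic to a multiple of a rational power. Increasing $\nu$ only strengthens the claims, so we may assume that $\nu$ is rational.

Let $E=\|b\|$ in the case of (10), and $E=\|b\|(d+\lambda s)$ in the case of (11). Suppose the claim fails. Consider the triples $(x,b,\eta)$, with $x$ in a small ball around $\bar x$, that satisfy (5) and

$$\|b\|\le1,\qquad0<\eta\le1,\qquad d(x)+E^{\nu/(1+\nu)}<\eta\, s(x).$$

They form a subanalytic set whose closure contains a point $(\bar x,\bar b,0)$. We thus obtain an arc $(x(t),b(t))$ along which

$$s>0,\qquad d+E^{\nu/(1+\nu)}=o(s)\quad\text{as }t\downarrow0 .\tag{13}$$

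Put $y(t)=P_S[x(t)]$. After a substitution $t\mapsto t^m$, the functions $x$, $y$, $F(x)$, $F(y)$, $d$, $s$ and $\|b\|$ are all analytic at $0$. It suffices to verify (8), because Lemma 2 then contradicts (13).

Fix $\theta$ and let $t',t''\in[\theta t,t]$. For small $t$, a nonnegative analytic function has comparable values at $t$, $t'$ and $t''$. Define

$$\ell_{t'}(w)=\langle b(t'),G(x(t'))-G(w)\rangle .$$

By (6),

$$q(x(t'),x(t''))\le\ell_{t'}(x(t''))+\ell_{t''}(x(t')),\qquad0\le q(x(t'),w)\le\ell_{t'}(w)\quad\forall\,w\in S.\tag{14}$$

Since $G$ is bounded on $\Omega$ and $q=0$ on $S\times S$, this gives (8) with $E=\|b\|$. Hence (10) holds.

Now let $S$ be described by finitely many linear inequalities. Their slacks $\sigma_i(t)$ at $y(t)$ are nonnegative and analytic. So $\sigma_i(t'')\le K\sigma_i(t')$ for all $i$, with some $K>0$ independent of $t,t',t''$. Consequently

$$w=y(t')+K^{-1}(y(t')-y(t''))\in S,\qquad y(t')=\frac{Kw+y(t'')}{K+1}.$$

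Near $\bar x$, the function $\ell_{t'}$ is affine on $S$ by Lemma 1, and nonnegative there by (14). Therefore

$$\ell_{t'}(y(t''))\le(K+1)\,\ell_{t'}(y(t'))\le(K+1)E(t')\lesssim E(t).$$

Furthermore,

$$\ell_{t'}(x(t''))\le\ell_{t'}(y(t''))+\|b(t')\|\,\big(d(x(t''))+\lambda s(x(t''))\big)\lesssim E(t).$$

Together with (14), these inequalities give (8), and (11) follows.

Finally, take $\lambda=1$. For each $\varepsilon>0$, Young's inequality gives

$$(R(d+s))^{\nu/(1+\nu)}\le\varepsilon(d+s)+K_\varepsilon R^\nu .$$

With $\varepsilon$ small, (11) implies (12). ∎

## 3. Error bounds

**Theorem 2.** *Let $F$ be continuous and monotone on an open convex set containing $C$, and let (2) hold.*

(a) *Suppose that (4) holds. If $F$ is a gradient, or if the data are subanalytic and $S$ is polyhedral, then (1) holds with $\beta=\beta_1$.*

(b) *If (3) holds and the data are subanalytic, then (1) holds with $\beta=\beta_2$.*

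(c) *If (4) holds, then (1) holds with $\beta=\beta_3$.*

*Proof.* Take $x\notin S$ near $\bar x$, and write $d=d(x)\le1$, $R=R(x)$, $p=P_C[x-F(x)]$ and $r=x-p$. All three exponents are at least one, so we may assume that $R\le d/4$.

We first find a suitable point at which to apply (4). The device is the resolvent argument familiar from the Brøndsted–Rockafellar property of enlargements [3].

The operator $A=F+N_C$ is maximal monotone [11]. The point $(I+\tau A)^{-1}(p)$ depends continuously on $\tau>0$. It tends to $p$ as $\tau\to0$, and to $P_S[p]$ as $\tau\to\infty$ [1, Chapter 23]. Since $d(p)\ge3d/4$, there are $\tau>0$ and $z\in C$ such that

$$\|p-z\|=d/4,\qquad b=(p-z)/\tau\in A(z).$$

Then $\|z-x\|\le d/2$ and $d/2\le d(z)\le3d/2$. Put $B=\|b\|\,d$. By (4),

$$d^{1+\gamma}\lesssim B .\tag{15}$$

We have $r-F(x)\in N_C(p)$ and $b-F(z)\in N_C(z)$. The monotonicity of $N_C$ gives

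$$B/4=\langle b,p-z\rangle\le Rd/4+\langle F(z)-F(x),p-z\rangle .\tag{16}$$

Writing $p-z=(x-z)-r$ and using the monotonicity of $F$, we get

$$B\le Rd+4R\,\|F(x)-F(z)\| .\tag{17}$$

By (2) and (17), $B\lesssim Rd^\nu$. With (15), this proves (c). It also shows that $\|b\|\lesssim d^\nu$, so $\|b\|\le1$ for $x$ near $\bar x$.

For (a), it is enough to prove that

$$B\lesssim Rd+R^{1+\nu},\tag{18}$$

since (15) then gives $d^\gamma\lesssim R$ or $d^{(1+\gamma)/(1+\nu)}\lesssim R$.

Suppose first that $F=\nabla\varphi$. Then $\varphi$ is convex, and the standard three-point estimate applies:

$$\begin{aligned}
\langle F(z)-F(x),p-z\rangle&=\langle F(z),p-z\rangle+\langle F(x),z-x\rangle-\langle F(x),p-x\rangle\\
&\le\varphi(p)-\varphi(x)-\langle F(x),p-x\rangle\le LR^{1+\nu}.
\end{aligned}$$

So (18) follows from (16).

Suppose next that the data are subanalytic and $S$ is polyhedral. Then

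$$\begin{aligned}
\|F(x)-F(z)\|&\le s(x)+\|F(P_S[x])-F(P_S[z])\|+s(z)\\
&\lesssim d+R^\nu+B^{\nu/(1+\nu)},
\end{aligned}$$

where we used (12) for the first term, Lemma 1 for the second, and (11) with $\lambda=0$ for the third. By (17),

$$B\lesssim Rd+R^{1+\nu}+RB^{\nu/(1+\nu)} .$$

The last term is at most $\varepsilon B+K_\varepsilon R^{1+\nu}$, which gives (18).

For (b), combine (3), (7) and (10) with $\lambda=1$:

$$d^{1+\gamma}\lesssim R\,(d+s(x))\lesssim Rd+R^{(1+2\nu)/(1+\nu)} .$$

Thus (1) holds with the exponent $\max\{\gamma,(1+\gamma)(1+\nu)/(1+2\nu)\}$. It also holds with $\beta_3$, by (c). The smaller of the two is $\beta_2$. ∎

## 4. Sharpness of the exponents

**Theorem 3.** *Let $\gamma\ge1$ and $0<\nu<1$. Take any class in the table of Section 1, and any $\beta$ smaller than the exponent listed for it. There is a problem of this class, satisfying (2) and (3), for which $C$ is a (possibly unbounded) box, $n\le4$, and (1) fails along a sequence of feasible points.*

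The proof occupies Sections 4.1–4.3. In each example $\bar x=0$.

For the subanalytic classes it suffices to treat rational $\gamma$ and $\nu$. Indeed, a problem satisfying (2) and (3) with $\gamma'\le\gamma$ and $\nu'\ge\nu$ satisfies them locally with $\gamma$ and $\nu$, and the exponents are continuous in the parameters.

We use two elementary facts. First, if $\Lambda(y,v)$ is $C^1$, convex in $y$ and concave in $v$, then $(\nabla_y\Lambda,-\nabla_v\Lambda)$ is monotone. The second is the following test for Hölder continuity.

**Lemma 3.** *Let a mapping $M$ be defined on a convex set on which one coordinate $t$ satisfies $|t|\le1$. Suppose that $M$ vanishes for $t=0$ and is $C^1$ for $t\ne0$, with*

$$\|M\|\lesssim|t|^{k},\qquad\|M'\|\lesssim|t|^{k-l},\qquad l\ge1,\quad k\ge\nu l .$$

*Then $M$ is $\nu$-Hölder-continuous.*

*Proof.* Take two points at distance $\delta$, and let $\tau$ be the larger of their values of $|t|$. If $\delta\ge\tau^l/2$, the increment of $M$ is $O(\tau^k)=O(\delta^\nu)$. Otherwise $\tau/2\le|t|\le\tau$ on the segment joining them, and the increment is $O(\tau^{k-l}\delta)=O(\delta^\nu)$. ∎

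### 4.1. Gradients

Let $C=\{(u,v)\in\Re^2\mid u\ge0\}$. At any feasible point with $F_1\ge0$ and $F_2=0$, we have $R\le u$.

Put $k=(1+\gamma)/(1+\nu)>1$. Let $\chi$ be a compactly supported, piecewise polynomial $C^2$ function equal to $(1-t)^2$ on $[-1,1]$. Define

$$\psi(u,v)=|u|^{1+\nu}+|v|^{1+\gamma}+\varepsilon\psi_1(u,v),$$

where $\psi_1=u^{1+\nu}\chi(vu^{-1/k})$ for $u>0$, and $\psi_1=0$ otherwise. For $0<u\le1$ we have $\nabla\psi_1=O(u^\nu)$ and $\nabla^2\psi_1=O(u^{\nu-1})$. So $\psi$ is $C^1$, and $\nabla\psi$ satisfies (2) by Lemma 3.

For $u>0$ and $t=vu^{-1/k}$,

$$\psi_{uu}=u^{\nu-1}\big(\nu(1+\nu)+O(\varepsilon)\big),\qquad\psi_{uv}=u^{\nu-1/k}O(\varepsilon),$$

$$\psi_{vv}=u^{1+\nu-2/k}\big(\gamma(1+\gamma)|t|^{\gamma-1}+\varepsilon\chi''(t)\big).$$

For small $\varepsilon>0$ the last bracket is at least $2\varepsilon$ for every $t$, so the Hessian is positive definite. Since $\psi$ is $C^1$ and is also convex for $u\le0$, it is convex on $\Re^2$.

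Let $F=\nabla(\psi+|u|^{1+\gamma}+|v|^{1+\gamma})$. Then, for some $\mu>0$,

$$q(x,y)\ge\mu\|x-y\|^{1+\gamma}\quad\forall\,x,y\in\Re^2,\tag{19}$$

and $S=\{0\}$. For $u>0$ we have $F_1>0$ and

$$F_2=u^{\gamma/k}\big(2(1+\gamma)t^\gamma-2\varepsilon(1-t)\big),\qquad0\le t\le1 .$$

The bracket vanishes at some $t_0\in(0,1)$. At the points $(u,t_0u^{1/k})$ we have $R\le u$ and $d\ge t_0u^{1/k}$, so (1) forces $\beta\ge k$. At the points $(0,v)$ we have $R=2(1+\gamma)|v|^\gamma$, which forces $\beta\ge\gamma$.

For rational parameters the example is semialgebraic. This settles the first two rows of the table, and also the third when $\beta_2=\gamma$.

### 4.2. General monotone mappings

Fix piecewise polynomial $C^2$ functions $\zeta$ and $h$ with the following properties:

- $\zeta(t)=t$ on $[-2,2]$, and $\zeta=0$ outside $[-3,3]$.
- $h=0$ on $[-1,1]$, $h''=0$ outside $[-4,4]$, and $h''\ge\|\zeta\|_\infty|\zeta''|$ everywhere.

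The function $\zeta(U)\zeta(V)+h(U)-h(V)$ is convex in $U$ and concave in $V$. The associated monotone mapping $\Phi$ is bounded and Lipschitz, and $\Phi(U,V)=(V,-U)$ on $[-1,1]^2$.

Let $\rho_1=1/2$ and $\rho_{j+1}=\rho_j^{\gamma/\nu}/2$. With the same half-plane $C$, define

$$F(u,v)=\big(|u|^{\gamma-1}u,\ |v|^{\gamma-1}v\big)+\sum_{j\ge1}\rho_j^\nu\,\Phi(u/\rho_j,v/\rho_j).$$

Then (19) holds and $S=\{0\}$. Condition (2) holds because $\rho_{j+1}\le\rho_j/2$ and $\nu<1$ imply

$$\sum_j\rho_j^\nu\min\{1,\delta/\rho_j\}\lesssim\delta^\nu .$$

Put $\omega_j=\sum_{i\le j}\rho_i^{\nu-1}\ge\rho_j^{\nu-1}$. Since $\sum_{i>j}\rho_i^\nu\lesssim\rho_j^\gamma$, for $0\le u\le\rho_j$ we have

$$F_1(u,\rho_j)=\omega_j\rho_j+O(\rho_j^\gamma),\qquad F_2(u,\rho_j)=-\omega_ju+O(\rho_j^\gamma).$$

For large $j$, the first expression is positive and the second is negative at $u=\rho_j$. Also $F_2(0,\rho_j)>0$, by (19) with $y=0$. Hence $F_2(u_j,\rho_j)=0$ for some $u_j\in(0,\rho_j)$. At this point

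$$R\le u_j\lesssim\rho_j^\gamma/\omega_j\le\rho_j^{1+\gamma-\nu},\qquad d\ge\rho_j .$$

So (1) forces $\beta\ge\beta_3$.

### 4.3. A semialgebraic problem with a curved solution set

The preceding example contains rotations of unbounded speed near a single solution. We now spread such rotations along the curved boundary of $S$, which can be done semialgebraically.

Let $\gamma$ and $\nu$ be rational, with $\beta_2>\gamma$. Then $\beta_2=1+\gamma-a_0$, where

$$a_0=\max\Big\{\nu,\frac{(1+\gamma)\nu}{1+2\nu}\Big\}<1 .$$

Take any rational $a\in(a_0,1)$ and put $e=\max\{1+\gamma-a,\,1+\nu\}$. Then $e<1+\gamma$ and $e<a(1+\nu)/\nu$. We can therefore choose a rational $c$ with

$$\max\{1,e-a\}<c<\min\{a/\nu,\,1+\gamma-a\},$$

and then an integer $m$ such that

$$m\cdot\min\Big\{a-c\nu,\ a+c-e,\ a-\frac{e\nu}{1+\nu}\Big\}>2 .\tag{20}$$

**Construction.** Write $x=(t,w,u,v)$ and

$$g=t^2-w,\qquad\rho=|t|^m,\qquad U=u/\rho^c,\qquad V=v/\rho .$$

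With $\zeta$ and $h$ as in Section 4.2, let $H=H_1-H_2$, where

$$H_1=\rho^{a+c}\zeta(U)\zeta(V),\qquad H_2=\rho^{a+c}h(V),$$

and set $H=0$ for $t=0$. Writing $g_+=\max\{g,0\}$, define

$$\Lambda_0(g,v)=\max_{\omega\ge|v|}\big(\omega^eg-\omega^{1+\gamma}\big),$$

$$\Lambda=\Lambda_0(g,v)+g_+^{1+\gamma}+(1+t^2)|u|^{1+\nu}+H(t,u,v).$$

For a small $\varepsilon>0$, take

$$F=(\Lambda_t,\Lambda_w,\Lambda_u,-\Lambda_v),\qquad D=\{|t|<2\varepsilon\},\qquad C=\{|t|\le\varepsilon,\ u\ge0\}.$$

These data are semialgebraic.

**Hölder continuity.** The maximum defining $\Lambda_0$ is attained at $\max\{|v|,\omega_0\}$, where $\omega_0=(eg_+/(1+\gamma))^{1/(1+\gamma-e)}$. Hence

$$\partial_g\Lambda_0=\max\{|v|,\omega_0\}^e,\qquad\partial_v\Lambda_0=-\operatorname{sign}(v)\,|v|^{e-1}\big((1+\gamma)|v|^{1+\gamma-e}-eg\big)_+ .\tag{21}$$

The first function is locally Lipschitz, because $1+\gamma-e<1$. The second equals $-\operatorname{sign}(v)((1+\gamma)|v|^\gamma-eg|v|^{e-1})_+$, which is locally $\nu$-Hölder because $e-1\ge\nu$.

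Since $c>1$, on bounded subsets of $D$ we have

$$|H|+\|\nabla H\|\lesssim t^{-2}\rho^a,\qquad\|\nabla^2H\|\lesssim t^{-2}\rho^{a-c}.$$

So $H$ is $C^1$. By (20), Lemma 3 applies to $\nabla H$ with $k=ma-2$ and $l=mc$. Thus (2) holds.

**Monotonicity.** By (21) and the choice of $h$, the function $\Lambda$ is concave in $v$. To prove convexity in the other variables, fix $v$ and put $\kappa=|v|^e$. By (21), $\Lambda_0-\kappa g+g_+^{1+\gamma}$ is a nondecreasing convex function of $g$, and so it is convex in $(t,w)$. It remains to prove the convexity of

$$f(t,u)=\kappa t^2+(1+t^2)|u|^{1+\nu}+H(t,u,v).$$

For $tu\ne0$, put $A_1=\kappa+|u|^{1+\nu}$ and $A_2=|u|^{\nu-1}$. Since $|u|\le A_1^{1/(1+\nu)}$, we have $(A_1A_2)^{1/2}\ge A_1^{\nu/(1+\nu)}$. We claim that, as $t\to0$ and uniformly in $u$ and $v$,

$$H_{tt}=o(A_1),\qquad H_{tu}=o\big((A_1A_2)^{1/2}\big),\qquad H_{uu}=o(A_2).\tag{22}$$

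The function $H_1$ is supported where $|U|,|V|\le3$. Each of $\zeta(U)$, $U\zeta'(U)$ and $U^2\zeta''(U)$ is $O(|U|)$. So, with $\sigma=t^{-2}\rho^a|V|$,

$$|(H_1)_{tt}|\lesssim\sigma|u|,\qquad|(H_1)_{tu}|\lesssim\sigma,\qquad|(H_1)_{uu}|\lesssim\rho^{a-c}\lesssim\rho^{a-c\nu}A_2$$

on this support. Since $e\nu/(1+\nu)<1$ and $|V|\le3$, condition (20) gives

$$\sigma\lesssim t^{-2}\rho^{\,a-e\nu/(1+\nu)}\kappa^{\nu/(1+\nu)}=o\big(A_1^{\nu/(1+\nu)}\big).$$

This proves (22) for $H_1$.

The function $H_2$ does not depend on $u$ and vanishes for $|V|\le1$. For $|V|\ge1$,

$$|(H_2)_{tt}|\lesssim t^{-2}\rho^{a+c}|V|\le t^{-2}\rho^{a+c-e}\kappa=o(A_1),$$

again by (20). This establishes (22).

It follows that

$$f_{tt}=(2+o(1))A_1,\qquad f_{uu}=(\nu(1+\nu)+o(1))A_2,\qquad f_{tu}=o\big((A_1A_2)^{1/2}\big).$$

For small $\varepsilon$, the Hessian of $f$ is therefore positive definite in the strip $|t|<2\varepsilon$, off the two axes. As $f$ is $C^1$, it is convex in the strip. Hence $F$ is monotone on $D$.

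**The solution set and condition (3).** The mapping $F$ vanishes on

$$S_0=\{x\in C\mid w\ge t^2,\ u=v=0\}.$$

For $x\in D$ and $y=(t',w',0,0)\in S_0$, convexity and concavity give

$$\langle F(x),x-y\rangle\ge\Lambda(t,w,u,0)-\Lambda(t',w',0,v)\ge g_+^{1+\gamma}+|u|^{1+\nu}+|v|^{1+\gamma}.$$

The left side is nonpositive if $x$ is a solution, so $S=S_0$. Near the origin $d(x)\le g_++|u|+|v|$, and (3) follows.

**The residual.** For small $t>0$, consider the feasible point with

$$w=t^2,\qquad v=\rho,\qquad u=(1+\gamma)\rho^{1+\gamma-a}.$$

Here $g=0$, $V=1$ and $0<U<1$, so $H$ has the same gradient as $\rho^{a-1}uv$. We find

$$\Lambda_v=-(1+\gamma)\rho^\gamma+\rho^{a-1}u=0,\qquad\Lambda_u>0,\qquad\Lambda_w=-\rho^e,$$

$$\Lambda_t=2t\rho^e+2tu^{1+\nu}+m(a-1)t^{-1}\rho^au .$$

Therefore $R\le|\Lambda_t|+|\Lambda_w|+u\lesssim\rho^{1+\gamma-a}$, while $d\ge\rho$. So (1) forces $\beta\ge1+\gamma-a$. Since $a$ can be taken arbitrarily close to $a_0$, the proof of Theorem 3 is complete. ∎

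### 4.4. Monotonicity on the feasible set only

In the subanalytic results, monotonicity on a neighborhood of $C$ cannot be replaced by monotonicity on $C$, even if only feasible points are considered. Let $\gamma\ge1$ and $\nu<1$ be rational, and take

$$C=\{0\le u\le v\},\qquad F(u,v)=\big(u^\gamma+v^\nu,\ v^\gamma-\nu uv^{\nu-1}\big),\qquad F(0)=0 .$$

On $C$, this semialgebraic mapping is $\nu$-Hölder near $0$ by Lemma 3. It satisfies the inequality in (19) on $C$, because $uv^\nu$ is linear in $u$ and concave in $v$. Thus $S=\{0\}$.

For small $v>0$ and $u=v^{1+\gamma-\nu}/\nu$, we have $F_2=0$ and $F_1>u$. Hence $P_C[x-F(x)]=(0,v)$ and $R=u$. No exponent below $\beta_3$ is valid.

## 5. Applications

### 5.1. The D-gap function

For fixed parameters, the D-gap function is bounded above and below by positive multiples of $R^2$; see [13] and [7, Lemma 1]. Therefore, under (2) and (3), a point near $\bar x$ with D-gap value at most $\varepsilon$ lies within $O(\varepsilon^{1/(2\beta)})$ of $S$, where $\beta$ is the entry of the table for the class in question. By Theorem 3, when $\nu<1$ this stopping test certifies no higher power of $\varepsilon$ on any of the four classes.

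### 5.2. The penalty method

Let $F$ be continuous on $\Re^n$, satisfy the inequality in (19) there, and satisfy (2) near the unique solution $\bar x$. Let $x_\varepsilon$ be the solution of

$$F(x)+\varepsilon^{-1}(x-P_C[x])=0 .$$

Then $p=P_C[x_\varepsilon]=x_\varepsilon+\varepsilon F(x_\varepsilon)$ and $-F(x_\varepsilon)\in N_C(p)$. The monotonicity of $N_C$ gives

$$\mu\|x_\varepsilon-\bar x\|^{1+\gamma}\le-\varepsilon\langle F(x_\varepsilon)-F(\bar x),F(x_\varepsilon)\rangle\le\varepsilon\|F(\bar x)\|^2/4 ,$$

so $x_\varepsilon\to\bar x$. Moreover $P_C[x_\varepsilon-F(x_\varepsilon)]=p$, and hence $R(x_\varepsilon)=\varepsilon\|F(x_\varepsilon)\|=O(\varepsilon)$. Theorem 2 now yields

$$\|x_\varepsilon-\bar x\|=O(\varepsilon^{1/\beta_1})$$

for gradients and for subanalytic data, and $O(\varepsilon^{1/\beta_3})$ in general.

For $\nu<1$, the second order is exact, and so is the first when $\gamma\nu\le1$. To see this, replace $C$ by $\{u\le0\}$ and $F$ by $F-(1,0)$ in Sections 4.1 and 4.2. The solution is still $0$. The points with $u>0$ and $F_2=0$ found there become penalty solutions for $\varepsilon=u/(1-F_1)\sim u$, where $F_1$ refers to the original mapping.

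## 6. Concluding remarks

For monotone mappings that are only Hölder-continuous, the natural residual can be a weaker measure of accuracy than the growth of the problem suggests. We have found the exact loss for gradients, for subanalytic data, and in general. When the solution set is polyhedral, subanalyticity gives the same exponent as symmetry. A curved solution set leads to an intermediate one.

Two limitations should be noted. The constants in the subanalytic bounds come from an argument by contradiction and are not explicit. Also, the bound with $\beta_2$ was proved under (3), and we do not know whether (4) suffices for it.
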